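\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\UpM}[1]{\textup{Up-MCLP}$_{#1}$}
\newcommand{\Gen}{\mathcal{G}}

\title{Upgrading for double coverage on trees:\\ dyadic solutions and strong NP-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the upgrading maximal covering location problem, $p$ facilities are located on a network whose edges can be shortened continuously within a budget. For integer data, integer upgrades are known to suffice. We ask what remains of this property, still for integer data, when a node counts as covered only if $q\ge 2$ facilities reach it.

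For double coverage on trees, there is always an optimal solution whose upgrades are multiples of $2^{-(p-1)}$, and denominators $2^{\Omega(p)}$ can be necessary. For $q\ge3$ on trees, and for $q\ge2$ on outerplanar networks, every denominator can be necessary. For each fixed $q\ge2$ and with $p$ part of the input, the problem is strongly NP-hard on trees, even with uniform weights, costs, and upper bounds. In contrast, for fixed $q$ it is solvable in pseudo-polynomial time on stars and paths, and on trees if $p$ is fixed or the upgrades are required to be integer.
\end{abstract}

\section{Introduction}

The Maximal Covering Location Problem (MCLP) of \citet{CR74} asks for $p$ facility sites such that as much demand as possible lies within a given radius of a facility. It is NP-hard on general networks and polynomially solvable on trees \citep{MZH83}. In its upgrading version (Up-MCLP), proposed by \citet{BKMR22}, the planner also has a budget for reducing edge lengths, at a linear cost and up to a bound for each edge.

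\citet{BKR24} classified the complexity of the Up-MCLP on stars, paths, and trees. Their hardness proofs start from KNAPSACK and use large numbers. They also found a structural property (their Theorems 6 and 7): although upgrades are continuous, every instance with integer data has an optimal solution with integer upgrades. This property is the basis of their pseudo-polynomial algorithm for one facility on a tree. It holds because each node needs a route to only one facility, so that the routes in use form a forest of rooted trees.

In many applications one facility is not enough. The nearest ambulance may be busy, and a transmitter may fail. It is then usual to require a second facility within the radius. A road improvement now serves routes to different facilities, possibly in opposite directions, and the forest structure disappears. This leads to the question of the present paper: \emph{how finely must upgrades be divided when every node needs a backup facility, and does the problem remain pseudo-polynomial on trees?}

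To our knowledge, this question has not been considered. Three lines of work are related to it.
\begin{itemize}
\item Backup coverage with fixed distances goes back to \citet{DS81} and \citet{HR86}; see \citet{FLM26} for recent exact methods. \citet{CP09} proved NP-hardness on trees for a different fault-tolerant location model, also with fixed distances.
\item Upgrading a tree for routes that do not share a root was studied by \citet{CNV03}, who give a polynomial algorithm for reducing the diameter. In that problem there is no choice of which routes to shorten.
\item A number is \emph{dyadic} if it is an integer divided by a power of two. Linear programs with dyadic solutions are investigated by \citet{ACGT23}. Continuous variables can also make a problem harder: \citet{DK26} show that box-constrained quadratic programming is strongly NP-hard at treewidth two, where its binary version is polynomial. We find a gap of the same kind for a covering problem on trees.
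\end{itemize}

Let $q$ be the number of facilities that must reach a node. For integer data we obtain the following results.
\begin{itemize}
\item On paths, integer upgrades suffice for all $q$. On stars, they suffice for $q=2$, and half-integers suffice for all $q$.
\item On trees with $q=2$, some optimal solution is dyadic, with a denominator dividing $2^{p-1}$. Thus, thirds are never needed, but an exponential dependence on $p$ is unavoidable. Every denominator can be needed on trees with $q\ge3$ and on outerplanar networks with $q\ge2$.
\item For each fixed $q\ge2$, with $p$ part of the input, the problem is strongly NP-hard on trees, even if weights, costs, and bounds are all uniform.
\item For fixed $q$, the problem is pseudo-polynomial on stars and paths. On trees it becomes pseudo-polynomial if $p$ is fixed, if upgrades must be integer, or if the radius may be exceeded by a fixed positive amount.
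\end{itemize}

Table~\ref{tab:summary} collects the results on denominators. Its third column says which upgrades always suffice for an optimal solution, and its fourth column says what some instances require.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lcllc}
\hline\hline
Graph & $q$ & Always sufficient & Sometimes needed & Theorems\\
\hline\hline
Star & $2$ & integers & & \ref{th:star}\\
Star & $\ge3$ & half-integers & denominator $2$ & \ref{th:star}\\
Path & any & integers & & \ref{th:path}\\
Tree & $2$ & multiples of $2^{-(p-1)}$ & denominator $2^{\Omega(p)}$ & \ref{th:dyadic}, \ref{th:lower}\\
Tree & $\ge3$ & a denominator $\le 2^{8p}$ & any given denominator & \ref{th:anyq}, \ref{th:lower}\\
Outerplanar & $\ge2$ & & any given denominator & \ref{th:general}\\
\hline\hline
\end{tabular}
\caption{Optimal upgrades for integer data. For $q=1$, integers suffice on every network \citep{BKR24}.}
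\label{tab:summary}
\end{table}

Section~\ref{sec:def} defines the problem. Sections~\ref{sec:star} and~\ref{sec:path} treat stars and paths. Section~\ref{sec:tree} contains the main results, on trees, and Section~\ref{sec:general} turns to networks with cycles. Section~\ref{sec:concl} lists some open questions.

\section{Definitions and Problem Description}\label{sec:def}

Consider an undirected network $N=(V,E,\ell)$ with $n$ nodes and node weights $w_v\ge0$. An edge $e$ can be shortened by any amount $\delta_e\in[0,u_e]$, where $u_e<\ell_e$, at cost $c_e\delta_e$. We write $d(v,x)$ for the original distance between two nodes and $d(v,x,\delta)$ for their distance after the upgrade $\delta$. Given a radius $R$ and a set $X\subseteq V$ of facilities, a node is \emph{$q$-covered} if it belongs to
\[
C_q(X,\delta)=\bigl\{v\in V : d(v,x,\delta)\le R \text{ for at least $q$ nodes } x\in X\bigr\}.
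\]
Equivalently, it remains covered after any $q-1$ facilities fail. For $p\ge q$ and a budget $B$, the problem \UpM{q} is
\[
\max\Bigl\{\sum_{v\in C_q(X,\delta)}w_v \;:\; X\subseteq V,\ |X|=p,\ \sum_{e\in E}c_e\delta_e\le B,\ 0\le\delta\le u\Bigr\}.
\]
The Up-MCLP is the case $q=1$. The decision version asks whether the maximum reaches a given threshold. Weights, costs, or bounds are \emph{uniform} if they are the same for all nodes or edges.

\medskip\noindent
\textbf{Assumption.} Throughout the paper, $\ell_e$, $c_e$, and $R$ are positive integers and $u_e$ is a non-negative integer.
\medskip

For a positive integer $D$, a vector is \emph{$1/D$-integral} if its entries are multiples of $1/D$. We apply the term to a solution $(X,\delta)$ through $\delta$. An instance \emph{needs the denominator} $\nu$ if it can have a $1/D$-integral optimal solution only when $\nu$ divides $D$.

For a set of edges or a subgraph $F$, let $\delta(F)$ be the sum of the upgrades on its edges. In a tree, $P(v,x)$ denotes the path between $v$ and $x$. The following observation is used repeatedly. Let $N$ be a tree and let $(X,\delta)$ be optimal. Assign to each $v\in C_q(X,\delta)$ a set $F(v)$ of $q$ facilities within upgraded distance $R$, and define the polytope
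\begin{equation}\label{eq:Q}
Q=\bigl\{\delta' : 0\le\delta'\le u,\ \ \delta'(P(v,x))\ge d(v,x)-R\ \text{ for } v\in C_q(X,\delta),\ x\in F(v)\bigr\}.
\end{equation}
Since $\delta\in Q$, every vertex $\delta^*$ of $Q$ of minimum cost gives an optimal solution $(X,\delta^*)$. All right-hand sides in \eqref{eq:Q} are integers.

\section{Star networks}\label{sec:star}

On a star, each constraint of \eqref{eq:Q} has at most two variables, and the situation resembles fractional vertex cover \citep{NT74}.

\begin{theorem}\label{th:star}
On star networks, \UpM{2} has an integer optimal solution, and \UpM{q} has a $1/2$-integral optimal solution for every $q$. For each $q\ge3$, some instance on a star needs the denominator $2$.
\end{theorem}

\begin{proof}
Take a vertex of $Q$, and join two variables if they occur together in a tight constraint. Each component of this graph contains an odd cycle or a variable with an integer value. Otherwise, we could add $\varepsilon$ on one side of its bipartition and subtract it on the other, for both signs of $\varepsilon$. In either case all values in the component are multiples of $1/2$.

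Let $q=2$. We may assume that the central node $v_0$ is a facility. Indeed, moving a facility from a leaf $x$ to $v_0$ brings it closer to all nodes other than $x$, and if $x$ was $2$-covered, then $v_0$ is within distance $R$ of $x$. Let $x_1$ be a leaf facility with shortest upgraded edge. We can take $F(v)=\{v,v_0\}$ if $v$ is a leaf facility, and $F(v)=\{v_0,x_1\}$ otherwise. Every constraint with two variables then contains the edge of $x_1$. After negating that column, each row has at most one $+1$ and at most one $-1$. The matrix is therefore totally unimodular, and $Q$ has integer vertices.

For $q\ge3$, take $q$ leaves, unit weights, $\ell_e=2$, $u_e=1$, $c_e=2$, $R=3$, and $p=B=q$. Upgrading every edge by $1/2$ makes all nodes $q$-covered. In any solution that achieves this, each node is within distance $R$ of each facility, and at most one leaf is not a facility. Hence $\delta_e+\delta_{e'}\ge1$ for all $e\ne e'$. The budget gives $\delta(E)\le q/2$, so all these inequalities are tight. As $q\ge3$, every $\delta_e$ equals $1/2$.
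\end{proof}

\section{Path networks}\label{sec:path}

On paths, backup coverage does not affect integrality.

\begin{theorem}\label{th:path}
On path networks, \UpM{q} has an integer optimal solution for every $q$.
\end{theorem}

\begin{proof}
Order the edges along the path. The ones in each row of \eqref{eq:Q} are consecutive. Such a matrix is totally unimodular \citep[Chapter 19]{Sch86}, so $Q$ has integer vertices.
\end{proof}

Pseudo-polynomial algorithms for stars and paths will follow in Theorem~\ref{th:algo}.

\section{Tree networks}\label{sec:tree}

We first bound the denominators from above. We then construct trees that need large denominators, use them to prove strong NP-hardness, and finish with algorithms.

\subsection{Upper bounds on the denominators}

For double coverage, we will divide the tree into regions whose nodes have the same two nearest facilities. The next lemma implies that each region is responsible for at most one factor $2$ in the denominator.

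Let $K$ be a tree with two distinguished nodes $g$ and $g'$, possibly equal. A \emph{local vector} on $K$ has a real coordinate $\delta_e$ for each edge and two real coordinates $\alpha_v,\beta_v$ for each node, subject to
\[
\alpha_v=\alpha_g+\delta(P(g,v)),\qquad \beta_v=\beta_{g'}+\delta(P(g',v))\qquad\text{for all } v.
\]
Local vectors form a linear space.

\begin{lemma}\label{lem:local}
Let $G$ be an additive subgroup of $\Real$. If a local vector has a coordinate outside $\frac12G$, then there is a non-zero local vector that vanishes in every coordinate in which the given one belongs to $G$.
\end{lemma}

\begin{proof}
Put $P=P(g,g')$, and let $h(v)$ be the node of $P$ closest to $v$. The sum $\alpha_h+\beta_h$ has the same value $M$ for all $h\in P$. Moreover,
\[
\beta_v=\alpha_v-2\alpha_{h(v)}+M,\qquad \delta_{(v,v')}=\alpha_{v'}-\alpha_v,
\]
where $v'$ is the end of the edge farther from $g$. Conversely, these formulas define a local vector for any choice of $(\alpha,M)$. Write $\equiv$ for congruence modulo $G$. We have to find $(\dot\alpha,\dot M)\ne0$ such that
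\begin{enumerate}
\item[(i)] $\alpha_v\equiv0$ implies $\dot\alpha_v=0$;
\item[(ii)] $\alpha_v\equiv\alpha_{v'}$ implies $\dot\alpha_v=\dot\alpha_{v'}$, for adjacent $v$ and $v'$;
\item[(iii)] $\alpha_v\equiv2\alpha_{h(v)}-M$ implies $\dot\alpha_v=2\dot\alpha_{h(v)}-\dot M$.
\end{enumerate}
We will choose $\dot M$, and values $\dot\alpha_h$ for $h\in P$ that depend only on the residue of $\alpha_h$, such that for each $h$ the rule
\begin{equation}\label{eq:rule}
0\mapsto0,\qquad \alpha_h\mapsto\dot\alpha_h,\qquad 2\alpha_h-M\mapsto2\dot\alpha_h-\dot M
\end{equation}
gives equal values to congruent arguments. The rule can then be extended arbitrarily to a function $\varphi_h:\Real/G\to\Real$, and $\dot\alpha_v=\varphi_{h(v)}(\alpha_v)$ satisfies (i)--(iii).

\begin{description}
\item[Case 1:] $M\not\equiv0$. Set $\dot M=2$. Set $\dot\alpha_h=0$ if $\alpha_h\equiv0$, $\dot\alpha_h=2$ if $\alpha_h\equiv M$, and $\dot\alpha_h=1$ otherwise. If the first two arguments in \eqref{eq:rule} are congruent, both receive $0$. If the last two are congruent, then $\alpha_h\equiv M$ and both receive $2$. If the first and the last are congruent, then $2\alpha_h\equiv M\not\equiv0$, so $\alpha_h$ is congruent to neither $0$ nor $M$. Hence $\dot\alpha_h=1$ and both receive $0$.

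\item[Case 2:] $M\equiv0$. Set $\dot M=0$. If $2\alpha_h\equiv0$, set $\dot\alpha_h=0$, so that all three values in \eqref{eq:rule} are $0$. Otherwise the three arguments are pairwise incongruent, and we set $\dot\alpha_h=1$. If the latter happens for some $h$, the result is non-zero. If not, all arguments in \eqref{eq:rule} lie in $\frac12G$, for every $h$. Some $\alpha_v$ lies outside $\frac12G$, since otherwise all coordinates would belong to $\frac12G$. We are then free to choose $\varphi_{h(v)}(\alpha_v)=1$.\qedhere
\end{description}
\end{proof}

\begin{theorem}\label{th:dyadic}
On tree networks, \UpM{2} has an optimal solution in which every upgrade is a multiple of $2^{-(p-1)}$.
\end{theorem}

\begin{proof}
Let $(X,\delta)$ be optimal. At each node $v$, order the facilities by $d(v,x,\delta)$, breaking ties by a fixed order of $X$. Let $F(v)$ consist of the first two. Define $Q$ with these sets, and let $\delta^*$ be a vertex of $Q$. We show that $2^{p-1}\delta^*$ is an integer vector.

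\emph{Cells.} For $x\in X$, let $N_x=\{v:x\in F(v)\}$. If $v'\in P(v,x)$, then by the triangle inequality every facility that precedes $x$ at $v'$ also precedes it at $v$. Hence
\begin{equation}\label{eq:conn}
v\in N_x\quad\Longrightarrow\quad P(v,x)\subseteq N_x ,
\end{equation}
and $N_x$ induces a subtree. The non-empty sets $N_x\cap N_y$ with $x\ne y$ are called \emph{cells}. They are subtrees, and they partition $V$.

There are at most $p-1$ cells. To see this, root $N$ and map each facility $x$ to the cell containing the top node of $N_x$. The top node of $N_x\cap N_y$ is the top node of $N_x$ or of $N_y$, so this map is onto. The two facilities assigned to the root have the same image.

\emph{Links.} If an edge $e=(v,v')$ joins two cells, then $|F(v)\cap F(v')|\le1$. If the intersection is empty, then by \eqref{eq:conn} the edge lies on no path in \eqref{eq:Q}, so $\delta^*_e\in\{0,u_e\}$. If it equals $\{x\}$, we call $e$ a \emph{link for $x$}. Its \emph{near end} is the end closer to $x$, and the other is its \emph{far end}.

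For a cell $K=N_x\cap N_y$, let $K^+$ consist of $K$ and all links whose near end lies in $K$, including their far ends. The trees $K^+$ are edge-disjoint. Let $g$ and $g'$ be the nodes of $K$ closest to $x$ and $y$. Neither $x$ nor $y$ lies beyond one of the added links: for the facility of the link this holds by definition, and for the other facility it follows from \eqref{eq:conn}. Therefore
\[
\delta^*_e,\qquad \alpha_v=\delta^*(P(x,v)),\qquad \beta_v=\delta^*(P(y,v))
\]
form a local vector on $K^+$. We call these numbers the coordinates of $K$. For a link for $x$ with far end $v'$, the number $\delta^*(P(x,v'))$ is a coordinate of both cells that it joins. We call it the \emph{shared coordinate} of the link.

\emph{Counting the halvings.} Let $\mathcal U_j$ be the set of cells with a coordinate outside $2^{-j}\Z$. Clearly $\mathcal U_{j+1}\subseteq\mathcal U_j$. It suffices to show that the inclusion is strict whenever $\mathcal U_j\ne\emptyset$, since then $\mathcal U_{p-1}=\emptyset$.

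Suppose that $\mathcal U_{j+1}=\mathcal U_j\neq\emptyset$ for some $j\ge0$, and put $G=2^{-j}\Z$. For each $K\in\mathcal U_j$, Lemma~\ref{lem:local} gives a non-zero local vector $z_K$ on $K^+$ that vanishes wherever the coordinate of $K$ belongs to $G$. Draw an arc $K\to K'$ if a link joins these cells and $z_K$ is non-zero in its shared coordinate. That coordinate is then outside $G$, so $K'\in\mathcal U_j$.

Choose a strongly connected component $\mathcal S$ of this digraph with no outgoing arc. Contracting the cells of $N$ gives a tree. Hence the arcs inside $\mathcal S$ come in opposite pairs, and these pairs form a spanning tree of $\mathcal S$. Going along this tree, rescale the vectors $z_K$, $K\in\mathcal S$, by non-zero factors so that they agree in the corresponding shared coordinates. Put $z_K=0$ for all cells outside $\mathcal S$. At every other link both vectors vanish in the shared coordinate, so there is now agreement at all links.

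Let $z\in\Real^E$ collect the edge coordinates of the vectors $z_K$, with zeros on the remaining edges. For $v\in K$ and $x\in F(v)$, the sum $z(P(x,v))$ equals the coordinate of $z_K$ that corresponds to $\delta^*(P(x,v))$. This follows by induction along $P(x,v)$. At $x$ both numbers vanish, because $0\in G$. Each later edge lies in a cell contained in $N_x$ or is a link for $x$, where the two cells agree. In particular $z\ne0$, since otherwise every $z_K$ would vanish.

A tight constraint of $Q$ concerns a number $\delta_e^*$ or $\delta^*(P(x,v))$ that is an integer, and so belongs to $G$. The corresponding value $z_e$ or $z(P(x,v))$ is therefore zero. Thus $\delta^*\pm\varepsilon z\in Q$ for small $\varepsilon>0$, which is impossible at a vertex.
\end{proof}

For larger $q$ the denominator need not be a power of two, but its size is still controlled by $p$.

\begin{theorem}\label{th:anyq}
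On tree networks and for every $q$, \UpM{q} has a $1/D$-integral optimal solution for some $D\le2^{8p}$.
\end{theorem}

\begin{proof}
Let $\delta^*$ be a vertex of $Q$. Root $N$ at a facility $r$ and put $\pi_v=\delta^*(P(r,v))$. Let $S$ be the smallest subtree containing $X$, and let $h(v)$ be the node of $S$ closest to $v$. The facilities and the nodes of degree at least three in $S$ are called \emph{key nodes}. There are at most $2p-1$ of them.

The vector $\pi$ is the unique solution of $\pi_r=0$ and the tight constraints. A tight path constraint prescribes an integer value for
\begin{equation}\label{eq:lca}
\pi_v+\pi_x-2\pi_a,
\end{equation}
where $x\in X$ and $a$ is the lowest common ancestor of $v$ and $x$. The node $a$ is either $h(v)$ or a key node.

Contract all edges with a tight bound. Within each resulting class of nodes, the values $\pi_v$ differ by prescribed integers, so we keep one variable per class. Call a class \emph{key} if it contains a key node, \emph{outer} if it is disjoint from $S$, and \emph{inner} otherwise. All nodes of an outer class have the same $h(v)$, and a node $v$ in any other class lies in the class of $h(v)$. By \eqref{eq:lca}, each remaining equation has coefficients of total absolute value at most $4$, and is of one of two types:
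\begin{itemize}
\item It has one outer variable, with coefficient $1$. The only inner variable that can occur is the class of $h(v)$, with coefficient $-2$.
\item It has no outer variable and at most one inner variable, with coefficient $\pm1$.
\end{itemize}

Eliminate each outer variable by subtracting one of its equations from the others that contain it, and double the equations of the second type. Every remaining equation now has at most one inner variable, with coefficient $\pm2$, and coefficients of total absolute value at most $8$. Eliminate each inner variable by adding or subtracting one of its equations. The equations needed for these steps exist because the solution is unique.

We are left with an integer system that determines the key variables uniquely, and whose rows have total absolute value at most $16$. By Cramer's rule and Hadamard's inequality, the key variables are multiples of $1/D_0$ for some $D_0\le16^{2p-1}$. Substituting back shows that $\pi$, and hence $\delta^*$, is $1/(2D_0)$-integral.
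\end{proof}

\subsection{Instances that need large denominators}

Our constructions are easier to describe when the facilities are prescribed and each constraint refers to a particular route. We introduce such an auxiliary model and show that \UpM{q} can simulate it. The model allows cycles, which will be used in Section~\ref{sec:general}.

A \emph{blueprint} consists of a connected graph $H$ with positive integer \emph{nominal} edge lengths, a set $Y$ of nodes called \emph{sources}, and a list of \emph{tests}. A test is a triple $(v,J,t)$. Here $v$ is a node, $t$ is a positive integer, and $J\ne\emptyset$ is the set of all sources at some nominal distance $\rho$ from $v$. For each $y\in J$, the nominally shortest path $P(y,v)$ must be unique and have at least $t$ edges. The \emph{rank} of the test is one plus the number of sources at nominal distance less than $\rho$ from $v$. If $J=\{y\}$, we write $(v,y,t)$.

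A vector $\delta\in[0,1]^{E(H)}$ \emph{passes} the test if $\delta(P(y,v))\ge t$ for some $y\in J$. A vector that passes all tests is a \emph{plan}, and its \emph{cost} is $\delta(H)$.

\begin{lemma}\label{lem:real}
Fix $q\ge2$. Given a blueprint whose tests have rank at most $q$ and a rational number $\kappa\ge0$, one can construct in polynomial time an instance of \UpM{q} with the following properties.
\begin{enumerate}
\item[(a)] The network is $H$ with pendant trees attached, and has $O(|V(H)|+\tau)$ nodes, where $\tau$ is the number of tests. All weights, costs, and bounds equal $1$, and $B-\kappa$ is an integer between $0$ and $n$. The radius and the lengths are polynomially bounded in the total nominal length.
\item[(b)] Some feasible solution $q$-covers all nodes if and only if there is a plan of cost at most $\kappa$. If the solution is $1/D$-integral, the plan can be chosen $1/D$-integral.
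\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $|Y|\ge q$, because new sources can be attached as distant leaves without affecting any test. Let $\mu$ be the number of edges of $H$ and $\Delta$ their total nominal length. Put
\[
\Lambda=\mu+2,\qquad R=2(\Lambda\Delta+q+1).
\]
The length of an edge of $H$ is $\Lambda$ times its nominal length. We add the following nodes.
\begin{itemize}
\item For each test $(v,J,t)$ with nominal distance $\rho$ and rank $j$, a new node $\hat v$, its \emph{probe}, is joined to $v$ by an edge of length $R-\Lambda\rho+t$. Under any upgrade, this edge remains longer than $R/2+q$. Further $q-j$ new nodes, called \emph{helpers}, are joined to $\hat v$ by edges of length $q+1$.
\item To each source and each helper we attach a path with $q-1$ new nodes, called its \emph{anchor}. The first edge has length $R-q+3$ and the others have length $2$. A fully upgraded anchor has length exactly $R$.
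\end{itemize}
If there are $s$ sources and helpers in total, set $p=qs$ and $B=\kappa+(q-1)s$. This gives (a).

The last node of an anchor can be reached only from the $q-1$ nodes of the anchor and from the node to which it is attached. The latter requires a full upgrade. So in a solution that $q$-covers all nodes, every anchor is fully upgraded, and the facilities are exactly the sources, the helpers, and the anchor nodes. Fix these choices, which leave a budget of $\kappa$. Each helper and anchor node is then $q$-covered by the facilities on its own anchor path. Each node of $H$ is $q$-covered by the sources, since $\Lambda\Delta\le R$. Only the probes remain.

A probe $\hat v$ is at distance at least $q$ from every source and helper, and hence at distance more than $R$ from every anchor node. It is reached by its own $q-j$ helpers and by no other helper. Consider a path in $H$ from a source to $v$, of nominal length $\rho'$. Its extension to $\hat v$ has length $R+t+\Lambda(\rho'-\rho)$, less an upgrade of at most $\mu+1$. Since $t\le\mu$, this is at most $R$ when $\rho'<\rho$, and it exceeds $R$ when $\rho'>\rho$. Thus the $j-1$ closer sources always reach $\hat v$, and $\hat v$ is $q$-covered if and only if
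\begin{equation}\label{eq:probe}
\delta(P(y,v))+\delta_{(v,\hat v)}\ge t\quad\text{for some } y\in J.
\end{equation}

Consequently, a plan of cost at most $\kappa$ gives a solution that $q$-covers all nodes. Conversely, take such a solution and treat the tests one at a time. For a source $y$ satisfying \eqref{eq:probe}, increase the upgrades on $P(y,v)$, edge by edge and each up to at most $1$, until their sum is at least $t$. This is possible because the path has at least $t$ edges. The increase is at most $\delta_{(v,\hat v)}$, harms no other test, and preserves $1/D$-integrality. The restriction of the final vector to $H$ is a plan of cost at most $\kappa$.
\end{proof}

Next, we build a blueprint that produces a prescribed number with $k$ binary digits from data of size $O(k)$. Replacing long numbers by chains of equations with small coefficients is a known device; see, for example, \citet{Itai78}. Here the chain has to be expressed by tests of rank two on a tree.

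Let $k\ge1$, and let $\theta\in[k,k+1]$ be a multiple of $2^{-k}$. The map $\xi\mapsto2\xi-\lfloor\xi\rfloor-1$ decreases its argument by an amount in $(0,1]$ and doubles it modulo $1$. Starting from $\theta$, it reaches an integer in $[0,k]$ after $k$ steps, and then continues in steps of $1$. Reading this sequence backwards from $0$, we obtain
\[
0=\theta_0<\theta_1<\dots<\theta_m=\theta,\qquad k\le m\le2k,
\]
where $\eta_j=\theta_j-\theta_{j-1}$ lies in $(0,1]$ and $t_j=2\theta_j-\theta_{j-1}=\lfloor\theta_j\rfloor+1$ is an integer in $[1,j+1]$.

Put $L=6k+1$, so that $L>3m$. The \emph{generator} $\Gen(\theta)$ has a path $o_0,r_1,o_1,\dots,r_m,o_m$, called its \emph{spine}. The edges $(o_{j-1},r_j)$ have nominal length $2$ and the edges $(r_j,o_j)$ have nominal length $1$. For $j=1,\dots,m$, two leaves are joined to $o_j$: a node $s_j$ at nominal distance $1$ and a source $y_j$ at nominal distance $L$. The node $x=o_0$ is also a source, called the \emph{root}. The tests are
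\[
(r_j,y_j,1),\qquad (s_j,y_j,1),\qquad (s_j,x,t_j),\qquad j=1,\dots,m.
\]
One stage is shown in Figure~\ref{fig:gen}.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[v/.style={circle,draw,minimum size=9mm,inner sep=0pt,font=\small}]
\node[v,fill=black!15] (x) at (-2,0) {$x$};
\node[v] (a) at (0,0) {$o_{j-1}$};
\node[v] (r) at (2.8,0) {$r_j$};
\node[v] (o) at (5.6,0) {$o_j$};
\node[v] (e) at (8,0) {$o_m$};
\node[v,fill=black!15] (y) at (5.6,1.9) {$y_j$};
\node[v] (s) at (5.6,-1.7) {$s_j$};
\draw[dashed] (x)--(a);
\draw[dashed] (o)--(e);
\draw (a)--node[above]{\small $(2,0)$}(r);
\draw (r)--node[above]{\small $(1,\eta_j)$}(o);
\draw (o)--node[right]{\small $(L,1-\eta_j)$}(y);
\draw (o)--node[right]{\small $(1,\eta_j)$}(s);
\end{tikzpicture}
\caption{Stage $j$ of a generator. Sources are shaded. Each label gives the nominal length and the standard upgrade.}
\label{fig:gen}
\end{figure}

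A generator will always be joined to the rest of a blueprint by a single edge at $o_m$, of nominal length at least $L+1$. From $r_j$ and $s_j$, the root is then at nominal distance at most $L$, the source $y_j$ is at distance $L+1$, and all other sources are farther away. So the tests are valid and have ranks $2$, $2$, and $1$. From $o_m$, the root is strictly closer than every $y_j$.

\begin{lemma}\label{lem:gen}
If $\delta$ passes the tests of $\Gen(\theta)$, then it spends at least $m$ on the edges of $\Gen(\theta)$ outside the spine, and at least $m+\theta$ on $\Gen(\theta)$ in total. The standard upgrade in Figure~\ref{fig:gen} passes the tests, and spends exactly $\theta$ on the spine and $m$ outside it.
\end{lemma}

\begin{proof}
Under the standard upgrade, the three paths tested in stage $j$ receive $1$, $1$, and $\theta_j+\eta_j=t_j$. This proves the last statement.

For any $\delta$ that passes the tests, put $\pi_j=\delta(P(x,o_j))$ and $\omega_j=\delta_{(o_j,y_j)}+\delta_{(o_j,s_j)}-1$. The second test gives $\omega_j\ge0$, which proves the first bound. The other two tests give
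\[
\delta_{(o_j,y_j)}\ge1-(\pi_j-\pi_{j-1}),\qquad \delta_{(o_j,s_j)}\ge t_j-\pi_j .
\]
Adding them and using $t_j=2\theta_j-\theta_{j-1}$, we obtain
\[
\theta_j-\pi_j\le\tfrac12\,(\theta_{j-1}-\pi_{j-1}+\omega_j).
\]
Since $\theta_0=\pi_0=0$ and all $\omega_i\ge0$, induction yields $\theta_j-\pi_j\le\omega_1+\dots+\omega_j$. The total amount spent is therefore $\pi_m+m+\sum_j\omega_j\ge m+\theta$.
\end{proof}

We call $m+\theta$ the \emph{base cost} of the generator.

\begin{example}
For $k=2$ and $\theta=9/4$, we get $(\theta_1,\theta_2,\theta_3)=(1,3/2,9/4)$ and $(t_1,t_2,t_3)=(2,2,3)$. All tests have integer requirements, but the standard upgrade shortens three spine edges by $1$, $1/2$, and $3/4$. The minimum cost is $21/4$.
\end{example}

\begin{theorem}\label{th:lower}
The following statements hold for instances on trees with unit weights, costs, and bounds and with an integer budget.
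\begin{enumerate}
\item[(a)] For fixed $q\ge2$ and every $k\ge1$, some instance of \UpM{q} with $O(k)$ nodes, and hence $p=O(k)$, needs the denominator $2^k$.
\item[(b)] For fixed $q\ge3$ and every $\nu\ge2$, some instance of \UpM{q} with $O(\nu)$ nodes needs the denominator $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Join $\Gen(k+2^{-k})$ and $\Gen(k+1-2^{-k})$ by an edge of nominal length $L+1$ between their last spine nodes. Let $\kappa$ be the sum of their base costs, which is an integer, and apply Lemma~\ref{lem:real}. A plan of cost $\kappa$ exists, so every optimal solution $q$-covers all nodes. A $1/D$-integral optimal solution thus gives a $1/D$-integral plan of cost at most $\kappa$. By Lemma~\ref{lem:gen}, this plan spends exactly the base cost on the first generator. That cost is congruent to $2^{-k}$ modulo $1$, so $2^k$ divides $D$.

(b) For $t\in\{1,\nu-1\}$, define a blueprint $H_t$ as follows. Take a path $v_1,\dots,v_{3\nu-1}$ with unit nominal lengths, and let $x=v_1$ be a source. For $j=1,\dots,\nu-1$, join a source $y_j$ to $v_{3j}$ by an edge of nominal length $3\nu$. The tests are
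\[
(v_{3j-2},y_j,1),\quad (v_{3j+2},y_j,1)\quad (1\le j\le\nu-1),\qquad\text{and}\qquad (v_{3\nu-1},x,t).
\]
In a test for $y_j$, no other source is equally far, and only $x$ and one of $y_{j-1},y_{j+1}$ can be closer. The last test has rank $1$. Hence all ranks are at most $3$.

The nodes $v_{3j}$ cut the path into $\nu$ segments. For a plan, let $\sigma_1,\dots,\sigma_\nu$ be the amounts spent on them, and let $\gamma_j$ be the upgrade of $(v_{3j},y_j)$. The tests imply
\[
\gamma_j+\sigma_j\ge1,\qquad \gamma_j+\sigma_{j+1}\ge1,\qquad \sigma_1+\dots+\sigma_\nu\ge t.
\]
Choose $i$ with $\sigma_i\ge t/\nu$. Pairing $\gamma_j$ with $\sigma_j$ for $j<i$, and with $\sigma_{j+1}$ for $j\ge i$, shows that the cost is at least $\nu-1+t/\nu$. This value is attained by setting $\gamma_j=1-t/\nu$ and upgrading each of the $\nu$ edges $(v_{3j-2},v_{3j-1})$ by $t/\nu$.

Join disjoint copies of $H_1$ and $H_{\nu-1}$ by an edge longer than their combined nominal length, so that no test is affected. Their minimum costs add up to the integer $\kappa=2\nu-1$. Every plan of cost at most $\kappa$ spends exactly $\nu-1+1/\nu$ on the first copy, and we conclude as in (a).
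\end{proof}

\subsection{Strong NP-hardness}

Generators allow us to store the numbers of a PARTITION instance in the shape of a tree.

\begin{theorem}\label{th:hard}
For every fixed $q\ge2$, with $p$ part of the input, the decision version of \UpM{q} is strongly NP-complete on tree networks. This holds even if $w_v=1$, $c_e=1$, and $u_e=2$ for all nodes and edges, all data are integer, and the question is whether all nodes can be $q$-covered.
\end{theorem}

\begin{proof}
For membership in NP, guess $X$, the covered nodes, and the sets $F(v)$, and minimise the cost over \eqref{eq:Q} by linear programming.

We reduce from PARTITION, which is NP-complete \citep{GJ79}: given positive integers with sum $2W$, decide whether some of them add up to $W$. Take the least $k$ with $2^{k-1}>2W$, and add two items of size $2^{k-1}-W$. The new total is $2^k$. The two new items together exceed half of it, so they must be separated, and the answer does not change. After dividing by $2^k$, we have multiples $a_1,\dots,a_\nu\in(0,1/2]$ of $2^{-k}$ with sum $1$. Writing $a(S)=\sum_{i\in S}a_i$, the question is whether $a(S)=1/2$ for some $S$.

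\emph{The blueprint.} Take a \emph{main path} $x_0,v_1,v_1',\dots,v_\nu,v'_\nu$, in which $x_0$ is a source. The edges $e_i=(v_i,v_i')$ have nominal length $1$, and its other edges have nominal length $2$. For each item $i$, take two generators
\[
\Gen_i=\Gen(k+1-a_i),\qquad \Gen_i'=\Gen(k+1-2a_i),
\]
with roots $x_i,x_i'$ and with $m_i,m_i'$ stages. Put $\Gamma=2L+3\nu$. Join $\Gen_i$ to $v_i$ by an edge $f_i$ of nominal length $\Gamma-3m_i$, and join $\Gen_i'$ to $v_i'$ by an edge $f_i'$ of nominal length $\Gamma-1-3m_i'$. Both lengths exceed $L$. To the tests of the generators, add
\[
(v_i,\{x_i,x_i'\},k+1)\quad(1\le i\le\nu)\qquad\text{and}\qquad(v_\nu',x_0,1).
\]
The roots $x_i$ and $x_i'$ are both at nominal distance $\Gamma$ from $v_i$, along paths with at least $2k+1$ edges. The source $x_0$ is closer, and all other sources are farther away. So the test at $v_i$ is valid and has rank $2$. The last test has rank $1$, because $3\nu<\Gamma-1$.

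Let $Z$ be the sum of the base costs of all generators. It is an integer, since $\sum_i a_i=1$. We claim that a plan of cost at most $\kappa=Z+3/2$ exists if and only if $a(S)=1/2$ for some $S$.

\emph{From a partition to a plan.} Use the standard upgrade in every generator. Set $\delta_{e_i}=2a_i$ for $i\in S$ and $\delta_{f_i}=a_i$ for $i\notin S$, and upgrade nothing else. The test at $v_i$ is passed through $x_i'$ if $i\in S$, and through $x_i$ otherwise. The main path receives $2a(S)=1$. The cost is $Z+1+1/2$.

\emph{From a plan to a partition.} Let $\delta$ be a plan of cost at most $\kappa$, and let
\[
S=\{i:\delta(P(x_i',v_i))\ge k+1\}.
\]
For $i\notin S$ we have $\delta(P(x_i,v_i))\ge k+1$. By Lemma~\ref{lem:gen}, at least $m_i$ is spent on $\Gen_i$ outside its spine. So $\Gen_i$ and $f_i$ together receive at least $m_i+k+1$, which is the base cost of $\Gen_i$ plus $a_i$. In the same way, for $i\in S$, the generator $\Gen'_i$ and the edges $f_i'$ and $e_i$ together receive at least the base cost of $\Gen_i'$ plus $2a_i$. Every other generator receives at least its base cost. These edge sets are disjoint, and therefore
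\[
Z+\tfrac32\ \ge\ Z+(1-a(S))+2a(S).
\]
This gives $a(S)\le1/2$.

Now count again, keeping the bound for $\Gen_i$ and $f_i$ when $i\notin S$, and using only the base cost for all other generators. None of these edges lies on the main path, which receives at least $1$. Therefore
\[
Z+\tfrac32\ \ge\ Z+(1-a(S))+1.
\]
This gives $a(S)\ge1/2$ and proves the claim.

The blueprint is a tree with $\Theta(\nu k)$ nodes and nominal lengths $O(\nu+k)$, and $\kappa=O(\nu k)$. Lemma~\ref{lem:real} turns it, in polynomial time, into an instance on a tree in which all numbers are polynomially bounded in the number of nodes. Finally, we double all lengths and bounds, the radius, and the budget. This gives an equivalent instance in which the budget is an integer as well.
\end{proof}

\subsection{Algorithms}

We now show that the hardness disappears once the precision of the upgrades is limited. We use a dynamic program from the leaves to the root, in the manner of \citet{Tam96} and \citet{BKR24}. For the moment, upgrades are required to be integer.

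A \emph{profile} is a multiset of $q$ elements of $\{0,\dots,R\}\cup\{\infty\}$. It records the $q$ smallest distances from a node to a set of facilities, with $\infty$ for a facility that is missing or farther than $R$. Let $A\oplus A'$ consist of the $q$ smallest entries in the multiset union of two profiles. Let $A+\lambda$ be obtained by adding $\lambda$ to each entry and replacing values above $R$ by $\infty$.

Root the tree. For a node $v$ with children $v_1,\dots,v_s$, let $T(v,i)$ consist of $v$ and the subtrees of its first $i$ children. Consider all choices of exactly $k$ facilities in $T(v,i)$ and of integer upgrades in $T(v,i)$ costing at most $b$, such that these facilities have profile $A$ at $v$. Let $f_{v,i}(k,b,A,\bar A)$ be the largest weight in $T(v,i)$ that such a choice $q$-covers, given that the facilities outside $T(v,i)$ have profile $\bar A$ at $v$. The value is $-\infty$ if there is no such choice. We write $f_v$ for $f_{v,s}$.

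For $i=0$ there are two choices: $k=0$ with $A=\{\infty,\dots,\infty\}$, and $k=1$ with $A=\{0,\infty,\dots,\infty\}$. The value is $w_v$ if all entries of $A\oplus\bar A$ are finite, and $0$ otherwise. For $i\ge1$ and $e=(v,v_i)$,
\begin{multline}\label{eq:dp}
f_{v,i}(k,b,A,\bar A)=\max\Bigl\{f_{v,i-1}\bigl(k',b',A',\bar A\oplus(A''+\lambda)\bigr)\\
+f_{v_i}\bigl(k'',b'',A'',(\bar A\oplus A')+\lambda\bigr)\Bigr\}.
\end{multline}
The maximum is taken over all integers $\delta_e\in[0,u_e]$, with $\lambda=\ell_e-\delta_e$, and over all arguments with
\[
k'+k''=k,\qquad b'+b''+c_e\delta_e=b,\qquad A'\oplus(A''+\lambda)=A.
\]
The recursion is correct because an outside facility reaches $T(v,i)$ only through $v$, and only the $q$ such facilities closest to $v$ can matter. At the root $r$, the optimal value is $\max_A f_r(p,\lfloor B\rfloor,A,\{\infty,\dots,\infty\})$. A solution is recovered by backtracking.

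\begin{theorem}\label{th:algo}
Fix $q\ge1$ and put $\Phi=np^2(B+1)^2(R+2)^{3q+1}$.
\begin{enumerate}
\item[(a)] On trees, a best $1/D$-integral solution of \UpM{q} can be found in $O(D^{3q+3}\Phi)$ time.
\item[(b)] \UpM{q} can be solved in $O(\Phi)$ time on stars and paths, and in $2^{O(p)}\Phi$ time on trees.
\item[(c)] On trees and for any integer $D\ge1$, one can find in $O(D^{3q+3}\Phi)$ time a solution with $p$ facilities and cost at most $B$ whose $q$-covered weight for the radius $R+1/D$ is at least the optimal value for the radius $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In \eqref{eq:dp}, a positive upgrade is useful only if $\lambda\le R$. So at most $R+1$ values of $\delta_e$ need to be tried, and there are at most $(R+2)^q$ profiles. Enumerating $(k',k'',b',b'',A',A'',\bar A,\delta_e)$ for every edge takes $O(\Phi)$ time. For general $D$, first multiply $\ell$, $u$, $R$, and $B$ by $D$.

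(b) By Theorems~\ref{th:star} and~\ref{th:path}, $D=2$ suffices on stars and paths. On trees, try all $D\le2^{8p}$ and use Theorem~\ref{th:anyq}. For $q=2$, the single value $D=2^{p-1}$ suffices by Theorem~\ref{th:dyadic}.

(c) After scaling as in (a), we may assume $D=1$. We use rounding with a common random threshold, a standard technique \citep{BTV99}. Let $(X,\delta)$ be optimal for the radius $R$. Put $\pi_v=\delta(P(r,v))$ and $\pi'_v=\lfloor\pi_v+\xi\rfloor$, with $\xi$ uniform in $[0,1)$. For the edge $e$ from $v$ to a child $v'$, let $\delta'_e=\pi'_{v'}-\pi'_v$. Then $\delta_e'\in\{\lfloor\delta_e\rfloor,\lceil\delta_e\rceil\}\subseteq[0,u_e]$, and its expected value is $\delta_e$. Hence $\delta'$ respects the budget for some $\xi$.

All errors $\pi_v'-\pi_v$ lie in $(\xi-1,\xi]$. The upgrade of a path has the form \eqref{eq:lca}, so it decreases by less than $2$. The new distances are integers, and thus $d(v,x,\delta)\le R$ implies $d(v,x,\delta')\le R+1$. It remains to run the dynamic program with radius $R+1$.
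\end{proof}

In particular, the hard instances of Theorem~\ref{th:hard} can be solved in polynomial time if upgrades are required to be integer. For $q=1$ this requirement loses nothing, by the integrality theorem of \citet{BKR24}, so the problem is pseudo-polynomial on trees for arbitrary $p$. Unless P${}={}$NP, strong NP-hardness on trees therefore begins exactly at $q=2$.

\section{General networks}\label{sec:general}

Neither Theorem~\ref{th:dyadic} nor Theorem~\ref{th:anyq} extends to outerplanar networks.

\begin{theorem}\label{th:general}
For fixed $q\ge2$ and every $\nu\ge2$, some instance of \UpM{q} on an outerplanar network with $O(\nu)$ nodes needs the denominator $\nu$. It has unit weights, costs, and bounds and an integer budget. For $q=2$, one can take $p=12$.
\end{theorem}

\begin{proof}
For $t\in\{1,\nu-1\}$, take a path $v_1,\dots,v_{3\nu-1}$ with unit nominal lengths and with the source $x=v_1$. Join a new node $z$ to each $v_{3j-1}$, $j=1,\dots,\nu$, by an edge of nominal length $3\nu$. Join a second source $y$ to $z$ by an edge of nominal length $1$. The resulting graph $H_t$ is outerplanar. Its tests are
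\[
(v_{3j-2},y,1)\quad(1\le j\le\nu)\qquad\text{and}\qquad(v_{3\nu-1},x,t).
\]
The first $\nu$ tests have rank $2$, with unique shortest paths $y,z,v_{3j-1},v_{3j-2}$. The last test has rank $1$, with unique shortest path $v_1,\dots,v_{3\nu-1}$.

Add the first $\nu$ inequalities with multipliers $1/\nu$ and the last one with multiplier $1-1/\nu$. Every edge receives a total coefficient of at most $1$, so every plan costs at least $1+t-t/\nu$. This value is attained by upgrading $(y,z)$ by $1-t/\nu$ and each edge $(v_{3j-2},v_{3j-1})$ by $t/\nu$.

Join disjoint copies of $H_1$ and $H_{\nu-1}$ by an edge longer than their combined nominal length. Their minimum costs add up to $\kappa=\nu+1$, and every plan of cost at most $\kappa$ spends exactly $2-1/\nu$ on the first copy. As in Theorem~\ref{th:lower}, the instance given by Lemma~\ref{lem:real} needs the denominator $\nu$. Bridges and pendant trees preserve outerplanarity. For $q=2$ there are four sources and two helpers, so $p=12$.
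\end{proof}

\section{Concluding remarks}\label{sec:concl}

The integrality of optimal upgrades in the Up-MCLP depends on each node using a single facility. With double coverage and integer data, it persists on stars and paths, weakens to dyadic values on trees, and gives way to arbitrary denominators on outerplanar networks. On trees, the precision that can be required makes the problem strongly NP-hard, although its integer version is pseudo-polynomial.

Some questions remain open. For double coverage on trees, the largest necessary denominator is $2^{\Theta(p)}$, but we have not determined the constant in the exponent. We also do not know whether the factor $2^{O(p)}$ in Theorem~\ref{th:algo} can be made subexponential, or whether double coverage with uniform weights can be solved in polynomial time on paths.

\end{document}
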